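# Label Information Sets the Price of Informative Missingness in Bounded Exponential-Family Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for matrix completion with value-dependent missingness usually assume that entries go missing independently. This excludes, for example, users who report only their $k$ highest ratings. We allow an arbitrary missingness mechanism and show that its worst-case cost is governed by its *label information* $\mathcal I$, the conditional mutual information between the ranks that it reveals and the positions of the values. We assume independent, bounded measurements from exponential families with unknown row-specific base measures. The target is the row-centered natural parameter, an $m_1\times m_2$ matrix of rank at most $r$ with bounded entries. If the revealed values in each row have centered sum of squares at least $v\gtrsim\log(m_1+m_2)$, the minimax mean squared error has order $\min\{1,[r(m_1+m_2)+\mathcal I]/(m_1v)\}$. One convex program attains this rate without knowing the mechanism or $\mathcal I$. When $\mathcal I=0$, and under regularity conditions on the matrix and the row sample sizes, a second convex step gives confidence intervals that are valid on average over entries. If selection is also independent across entries, this step attains the semiparametric local minimax risk, including its constant.

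## 1 Introduction

Matrix completion estimates a low-rank matrix from a few noisy entries. In many applications, those entries were chosen by someone who had seen them. A viewer lists her favorite films, a reviewer writes about his best and worst purchases, and a laboratory reports its strongest measurements.

Li, Wang, Wong and Chan [11] treated such missing-not-at-random data by conditioning on order statistics. They assumed that entries are revealed independently, with probabilities of the separable form $t_{ij}s(Y_{ij})$. The examples above satisfy neither requirement, since whether a value is reported depends on how it compares with other values, including hidden ones. Unrestricted missingness, however, makes the problem ill-posed. It is therefore natural to ask which feature of a mechanism actually causes the damage.

We show that dependence on the values is not the obstacle, however complicated it is. What matters is how much the mechanism uses the *assignment of values to items*. Our contributions, all for bounded exponential-family measurements and bounded low-rank parameters, are as follows.

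1. We define the label information $\mathcal I$ of an arbitrary mechanism. It vanishes for every rule that sees each row as an unlabeled list of values.
2. We construct a convex estimator of the row-centered matrix. Its squared error, weighted by the spread of the values revealed in each row, is $O(r(m_1+m_2)+\mathcal I)$ under every mechanism. A matching lower bound gives the minimax rate with no logarithmic gap.
3. For $\mathcal I=0$ and a regular matrix and design, we obtain entrywise inference. For independent selection with unknown row-specific selection functions, we attain the efficiency bound without estimating any nuisance function.

**Related Work:** The conditional rank likelihood is due to Kalbfleisch [9], and its pairwise version to Liang and Qin [12]. Larger tuples were considered in [7]. The closest results for matrices are [11] and [1]; the latter introduced pairs within rows and columns. Both assume independence and a common selection function, and give rates up to logarithmic factors. Bhattacharya and Chatterjee [4] let an entry's observation probability depend on that entry. Agarwal et al. [2] allow dependent selection, provided it is independent of the noise given the latent factors. Chen et al. [5] study the information carried by the missingness pattern itself.

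We borrow the control of selection bias by mutual information from [14, 19], and the weighted nuclear norm from [15]. Entrywise inference under ignorable sampling was developed in [6, 18]. The new point is that the information may be measured *conditionally on all the values*. This is what makes rules such as top-$k$ reporting free of charge.

## 2 Models

Let $d=m_1+m_2$ and $m_2\ge3$. The measurements $Y_{ij}$ are independent, with laws
$$f_{ij}(y)\,\nu_i(dy),\qquad f_{ij}(y)=\exp\{A_{\star,ij}\,y-G_i(A_{\star,ij})\}.$$
Each $\nu_i$ is an unknown probability measure, and $G_i$ is its log-partition function. Dispersion parameters are absorbed in $A_\star$. A constant added to a row can be absorbed in $\nu_i$, so we normalize $A_\star\mathbf 1=0$.

Missingness has two stages. First, cell $(i,j)$ is *exposed* with unknown probability $t_{ij}\in(0,1]$, independently of the other cells and of $Y$. The $t_{ij}$ may depend on $A_\star$. Second, an **arbitrary** randomized rule, which may use $A_\star$, $Y$ and the exposures, reveals some of the exposed cells. We observe only the revealed cells and their values. Taking $t_{ij}\equiv1$ gives every possible missingness mechanism.

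**Assumption 2.1.** For constants $a,B>0$ and $\rho\ge1$:

- (C1) $\operatorname{rank}(A_\star)\le r$, where $r\ge1$, and $\|A_\star\|_\infty\le a$.
- (C2) Each $\nu_i$ is supported on $[-B,B]$.
- (C3) $t_{ij}(1-t_{ij'})\le\rho\,t_{ij'}(1-t_{ij})$ for all $i,j,j'$.

None of these conditions restricts the second stage.

Think of row $i$ as a deck of $m_2$ cards. Each exposed cell holds a card showing its value, and every other cell holds a blank. Sort the deck, blanks first, breaking ties by independent uniform variables that the rule does not see. Let

- $z_i$ be the sorted deck;
- $\Pi_i$ be the bijection that sends each card to its column;
- $R_i\subseteq\{1,\dots,m_2\}$ index the revealed cards.

Write $z,\Pi,R$ for the collections over all rows.

**Definition 2.2.** The *label information* is the conditional mutual information $\mathcal I=I(R;\Pi\mid z)$. The mechanism is *blind* if $\mathcal I=0$.

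For any kernel $K(\cdot\mid z)$, the variational formula for mutual information and convexity of the Kullback–Leibler divergence give
$$\mathcal I\le \mathbb E\,\mathrm{KL}\big(\Pr(R\in\cdot\mid Y,z,\Pi)\,\|\,K(\cdot\mid z)\big).\tag{1}$$

Here are four examples.

- Any rule that chooses cards by inspecting the sorted decks is blind. It may reveal the top $k$, both extremes, or the values above the row average. It may also share one budget among all rows.
- Independent selection with probability $t_{ij}s_i(Y_{ij})$, where $0\le s_i\le1$, is blind. The mechanism of [11] has $s_i=s$.
- Replace $s_i\le1/2$ by cell-specific functions within a factor $1\pm\epsilon$ of $s_i$. Then (1) gives $\mathcal I\le2\epsilon^2n$, where $n$ is the original expected sample size.
- If an omniscient adversary sends $h$ bits to an otherwise blind rule, then $\mathcal I\le h\log2$.

## 3 Pseudo-likelihood approach

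Suppose that row $i$ reveals $y_{(1)}\le\dots\le y_{(k_i)}$, with mean $\bar y$. Put
$$v_i=\sum_u(y_{(u)}-\bar y)^2,\qquad w_i=v_i\mathbf 1\{v_i\ge\log d\},\qquad W=\operatorname{diag}(\sqrt{w_i}).$$

In each row with $w_i>0$, pair the $q$-th largest revealed card with the $q$-th smallest, for $q\le k_i/2$. Let $\delta_q$ be the gap between their values. Centering at a median and at the mean gives $v_i\le\sum_q\delta_q^2\le2v_i$.

Keep the pairs with $q\le m_2/3$ and $\delta_q^2\ge v_i/m_2$. The gaps are nonincreasing, so the first restriction retains at least $v_i/2$ of the sum. The second removes at most $v_i/3$. Hence
$$w_i/6\le\sum_{q\text{ kept in row }i}\delta_q^2\le2w_i.\tag{2}$$

From now on, $q$ runs over all kept pairs. Pair $q$ lies in row $i_q$, with its higher card in column $j_q$ and its lower card in column $j'_q$. With $\psi(x)=\log(1+e^{-x})$, define
$$\ell(A)=\sum_q\psi\big(\delta_q(A_{i_qj_q}-A_{i_qj'_q})\big),\qquad \widehat A\in\operatorname*{argmin}_{A\mathbf 1=0,\ \|A\|_\infty\le a}\ \ell(A)+\lambda\|WA\|_*.\tag{3}$$
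This program is convex, and each observation enters the loss at most once.

**Refinement.** Pairs suffice for the optimal rate. For the optimal constant we use slowly growing blocks. Let $m=m_2$, let $k$ be the order of the row sample sizes, and put $b=\log\log m$.

1. Independently mark each cell as a pilot cell with probability $1/\log m$. Give every other cell a uniform label in $\{1,\dots,\lceil k/b\rceil\}$. A *block* consists of the revealed cells with a common row and label.
2. Compute (3) from the pilot cells. Let $\widehat P_U,\widehat P_V$ project onto its leading $r$ left and right singular spaces, and set
$$\widehat{\mathcal T}=\{\Delta:\Delta\mathbf 1=0,\ (I-\widehat P_U)\Delta(I-\widehat P_V)=0\}.$$
3. For a sufficiently large constant $a'$, let $\widetilde A$ minimize
$$\ell_b(A)=\sum_{\text{blocks }\mathcal B}\log\sum_{\sigma\in\operatorname{Sym}(\mathcal B)}\exp\Big\{\sum_{e\in\mathcal B}A_e(Y_{\sigma(e)}-Y_e)\Big\}$$
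over $A\in\widehat{\mathcal T}$ with $\|A\|_\infty\le a'$.

This program is also convex. A block of size $s$ can be evaluated in $2^s\operatorname{poly}(s)$ operations by dynamic programming over subsets.

Let $P$ project onto $\widehat{\mathcal T}$, and let $\widehat H$ be the restriction of $\nabla^2\ell_b(\widetilde A)$ to that space. With $E_{ij}$ a standard basis matrix, the standard errors are given by $\widehat\tau_{ij}^{\,2}=\langle PE_{ij},\widehat H^{-1}PE_{ij}\rangle$.

## 4 Identifiability based on blindness

Row shifts cannot be identified, because $\nu_i$ is unknown. The centered matrix still determines each user's ranking of the items.

One might hope that it is enough for a rule to ignore the *names* of the items, that is, to commute with one permutation applied to all rows at once. This fails as soon as two rows can be aligned.

Take even $m_1,m_2$, outcomes in $\{-1,1\}$ with uniform base measure, and a balanced sign vector $u\in\{-1,1\}^{m_2}$. Group the rows into couples. Independently for each couple and column, reveal at most one of the two values $y_1,y_2$.

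**Model I:** Both rows have parameter $au$. Each value is revealed with probability $1/4$.

**Model II:** The first row has parameter $0$ and the second has parameter $au$. The first value is revealed with probability $(1+y_1y_2)/4$, and the second with probability $1/4$.

In both models, the probability that a specified row of the couple reveals the value $y$ in column $j$ is $(1+yu_j\tanh a)/8$. The observed laws therefore coincide, although the two rank-one matrices differ by $a$ in half of their entries. In Model II, the second user's rating acts as a noisy label for the first user's item. Definition 2.2 charges for this.

## 5 Theoretical guarantee

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $a,B,\rho$ unless stated otherwise. Define the weighted loss
$$\mathcal L(\Delta)=\frac{\|W\Delta\|_F^2}{m_2}=\sum_i\frac{w_i}{m_2}\sum_j\Delta_{ij}^2 .$$

**Theorem 5.1.** *Under Assumption 2.1, take $\lambda=C_0\sqrt{d/m_2}$ for a suitable constant $C_0$. For every mechanism,*
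$$\mathbb E\,\mathcal L(\widehat A-A_\star)\le C(rd+\mathcal I).$$
*If the mechanism is blind, then also $\mathbb E\exp\{c\,\mathcal L(\widehat A-A_\star)\}\le e^{Crd}$.*

No lower bound on observation probabilities is needed. A rule that reveals few or nearly equal values produces small weights, which the analyst can see.

Let $\mathcal P(v,I)$ contain all models satisfying Assumption 2.1 for which $\mathcal I\le I$ and $\Pr(\min_iv_i<v)\le1/d$.

**Theorem 5.2.** *There are constants $C_1,c_1$ such that, if $r\le\min(m_1,m_2)/2$, $C_1\log d\le v\le c_1m_2$ and $I\ge0$, then*
$$\inf_{\check A}\sup_{\mathcal P(v,I)}\frac{\mathbb E\|\check A-A_\star\|_F^2}{m_1m_2}\asymp\min\Big\{1,\frac{rd+I}{m_1v}\Big\}.$$
*The estimator (3) attains this rate.*

Suppose that each row reveals about $k$ values with variance of order one. Then $m_1v$ has the order of the sample size $n$. Any blind rule, and any rule using $O(rd)$ nats of label information, permits the usual rate $rd/n$. Uniform consistency is possible exactly when $rd+I=o(n)$.

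The same argument covers the estimand of [11], which retains the differences between row means.

**Corollary 5.3.** *Suppose that (C1) and (C2) hold, all $\nu_i$ are equal, (C3) holds between any two cells, and $A_\star$ is centered only by $\sum_{ij}A_{\star,ij}=0$. Treat the whole matrix as one deck, with label information $\mathcal I_{\rm pool}$ and revealed centered sum of squares $V$. The pooled version of (3), defined in Section A.3, satisfies*
$$\mathbb E\Big[V\,\mathbf 1\{V\ge m_1\log d\}\,\frac{\|\widehat A-A_\star\|_F^2}{m_1m_2}\Big]\le C(rd+\mathcal I_{\rm pool}).$$

For inference we return to the row-wise model and impose more regularity. Constants may now also depend on those in the following assumption.

**Assumption 5.4.** Assumption 2.1 holds with $a,B,\rho,r$ fixed, and $m_1\asymp m_2=m\to\infty$. In addition:

- (R1) $A_\star$ has rank $r$, and its $r$-th singular value is $\gtrsim m$.
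- (R2) The mechanism is blind. For a deterministic $k$ growing faster than every power of $\log m$, all rows satisfy $k_i\lesssim k$ and $v_i\gtrsim k$ with probability $1-O(m^{-3})$.

**Theorem 5.5.** *Suppose that Assumption 5.4 holds and every row of $A_\star$ has squared norm $\gtrsim m$. For an independent, uniformly chosen cell $(i,j)$,*
$$(\widetilde A_{ij}-A_{\star,ij})/\widehat\tau_{ij}\ \Rightarrow\ \mathcal N(0,1).$$

Finally, consider independent selection with probabilities $t_{ij}s_i(Y_{ij})$. Let $\pi_{ij}$ be the probability that cell $(i,j)$ is revealed, and let $\operatorname{Var}_{ij}$ denote variance conditional on this event. Define
$$\mathcal J(\Delta)=\sum_i\min_g\sum_j\pi_{ij}\operatorname{Var}_{ij}\{\Delta_{ij}Y_{ij}-g(Y_{ij})\}.\tag{4}$$
Let $\mathcal T$ be defined like $\widehat{\mathcal T}$, using the singular spaces of $A_\star$. Let $\mathcal J_{\mathcal T}$ be the restriction of this quadratic form to $\mathcal T$.

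**Theorem 5.6.** *Suppose that Assumption 5.4 holds and selection is independent, with $t_{ij}\le1/2$, $0\le s_i\le1$, $\pi_{ij}\asymp k/m$ and $\operatorname{Var}_{ij}(Y_{ij})\gtrsim1$. Then*
$$\mathbb E\|\widetilde A-A_\star\|_F^2\le(1+o(1))\operatorname{tr}\mathcal J_{\mathcal T}^{-1}.$$
*Conversely, consider the rank-$r$ models with the same $s_i$ and $\pi_{ij}$ in which $A_\star$ is changed entrywise by $O(k^{-1/4})$, and $t_{ij}$ and $d\nu_i$ are changed by factors $1+O(k^{-1/4})$. Over these models, every estimator has maximal risk at least $(1-o(1))\operatorname{tr}\mathcal J_{\mathcal T}^{-1}$.*

The main difficulty in Theorem 5.1 is that the revealed cells are dependent, so the usual proofs of restricted strong convexity do not apply. We attach a random "ghost" card to each pair and condition on the three columns that the triple occupies. This creates exact independence, and averaging over the ghosts recovers the full weighted norm. We prove an exponential moment bound, which a change of measure then transfers to arbitrary mechanisms.

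## 6 Conclusion

For bounded exponential-family data, neither independent nor separable missingness is needed to complete a row-centered low-rank matrix. The minimax error is determined by the rank, the spread of the revealed values and the label information.

Several limits remain. The constants grow exponentially with $aB$, and unbounded outcomes are not covered. Row shifts and dispersions are not recovered. Section 4 shows that $\mathcal I$ cannot be learned from the data, so it is a sensitivity parameter. Its role is sharp in the minimax sense, although an individual mechanism with large $\mathcal I$ may be harmless. Exact efficiency is proved only for independent selection.

## A Proof of Theorem 5.1

Let $Q$ be the law that keeps the distribution of $(z,R)$ and draws $\Pi$ from its law given $z$ alone. The divergence of the true law of $(z,R,\Pi)$ from $Q$ equals $\mathcal I$. The estimator and its loss are functions of $(z,R,\Pi)$. Until the last step we work under $Q$, conditionally on $(z,R)$. This fixes $W$ and the cards in each kept pair.

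We use three standard tools. The $\epsilon$'s are independent random signs.

- **(T1)** [3, Corollary 3.12, applied to the symmetric dilation.] Let $M_{ij}=b_{ij}\epsilon_{ij}$, with $|b_{ij}|\le\sigma_*$ and all row and column sums of $b_{ij}^2$ at most $\sigma^2$. Then $\Pr(\|M\|\ge3\sigma+t)\le d\,e^{-ct^2/\sigma_*^2}$.
- **(T2)** [13] If the $\phi_q$ are 1-Lipschitz and $h$ is any function, then $\mathbb E\sup_\theta\{\sum_q\epsilon_q\phi_q(X_q(\theta))-h(\theta)\}\le\mathbb E\sup_\theta\{\sum_q\epsilon_qX_q(\theta)-h(\theta)\}$.
- **(T3)** [16] If $\zeta$ has independent coordinates, each in an interval of length one, and $\mathcal C$ is closed and convex, then $\mathbb E\exp\{\operatorname{dist}(\zeta,\mathcal C)^2/4\}\le1/\Pr(\zeta\in\mathcal C)$.

### A.1 Lemmas about the positions

**Lemma A.1.** *The $\Pi_i$ are independent. The probability of an arrangement of row $i$ is proportional to a product with one factor per card. A card of value $y$ in column $j$ contributes $t_{ij}f_{ij}(y)$, and a blank contributes $1-t_{ij}$. Exchanging two cards changes the probability by a factor of at most $\Gamma=\rho e^{4aB}$. Any $s$ specified cards occupy specified columns with probability at most $(e\Gamma/m_2)^s$.*

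*Proof.* The cells, together with their tie-breaking variables, are independent. They have the stated densities with respect to a measure common to the row. Conditioning on the sorted list gives the product formula. Since $e^{-2aB}\le f_{ij}\le e^{2aB}$, the exponential form and (C3) give the exchange bound.

Once $u$ cards of a row are placed, the exchange bound shows that the next card occupies a given column with probability at most $\Gamma/(m_2-u)$. Multiply these bounds and use $m_2!/(m_2-s)!\ge(m_2/e)^s$ in each row. ∎

Give each kept pair a *ghost*. The ghosts are drawn uniformly without replacement from the cards of the same row that belong to no kept pair, independently of $\Pi$. This is possible because a row has at most $m_2/3$ kept pairs.

Let $\mathcal G$ record the ghosts, the set of three columns occupied by each triple, and the positions of all other cards. Give each card of triple $q$ the weight $x_q=\delta_q^2/w_{i_q}$. Then $x_q\le4B^2/\log d\le\bar x:=4B^2$. By (2), the total weight of all these cards is at most $6m_1$.

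**Lemma A.2.** *Put $\Lambda=4\bar x+24e\Gamma m_1/m_2$. One can discard a $\mathcal G$-measurable set of at most $K$ triples, where $\mathbb Ee^{K/4}\le2^{m_2}$, so that the remaining weight in every column is at most $\Lambda$.*

*Proof.* Condition on the ghosts. Let $u_j$ be the largest $u\in\{\bar x,\bar x/2,\dots\}$ for which the cards in column $j$ of weight at most $u$ have total weight at most $\Lambda$. Let $K_j$ count the cards in that column of weight greater than $u_j$. Discard their triples, and put $K=\sum_jK_j$.

If $u_j=\bar x$, then $K_j=0$. Otherwise the sum
$$s_j=\sum_{\text{cards in column }j}\min\{x/(2u_j),1\}$$
is at least $K_j/2$. By the maximality of $u_j$, it is also at least $\Lambda/(2u_j)$. Hence $K_j/4\le s_j-\Lambda/(4u_j)$.

For numbers $h_{\kappa j}\in[0,1]$ indexed by cards and columns, expanding the product and applying Lemma A.1 gives
$$\mathbb E e^{\sum_\kappa h_{\kappa,\Pi(\kappa)}}\le\mathbb E\prod_\kappa(1+2h_{\kappa,\Pi(\kappa)})\le\exp\Big(\frac{2e\Gamma}{m_2}\sum_{\kappa,j}h_{\kappa j}\Big).$$
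For each deterministic vector $(u_j)$, the choice of $\Lambda$ therefore yields
$$\mathbb E\exp\sum_{j:u_j<\bar x}\Big(s_j-\frac{\Lambda}{4u_j}\Big)\le\prod_{j:u_j<\bar x}e^{-\bar x/u_j}.$$
Summing over all such vectors gives $\mathbb Ee^{K/4}\le(1+\sum_{t\ge1}e^{-2^t})^{m_2}\le2^{m_2}$. ∎

### A.2 Lemma about the loss

**Lemma A.3.** *There is a function $\Xi$ of $\Pi$, with $\mathbb Ee^{c\Xi}\le e^{Cd}$, such that every $A_\star+\Delta$ feasible in (3) satisfies*
$$\ell(A_\star+\Delta)-\ell(A_\star)\ge c\,\mathcal L(\Delta)-\tfrac\lambda2\|W\Delta\|_*-\Xi .$$

*Proof. Step 1: the conditional mean.* By Lemma A.1, the triples are arranged independently given $\mathcal G$. An arrangement $\omega$ of triple $q$ is specified by the columns $(j,j')$ of the higher and lower card. Number the six arrangements using the order of the three columns. Each has conditional probability $p_{q\omega}\ge c$. Put
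$$X_{q\omega}(\Delta)=\delta_q(\Delta_{i_qj}-\Delta_{i_qj'}),\qquad S_q(\Delta)=\sum_\omega X_{q\omega}(\Delta)^2,$$
$$\phi_{q\omega}(\Delta)=\psi\big(X_{q\omega}(A_\star)+X_{q\omega}(\Delta)\big)-\psi\big(X_{q\omega}(A_\star)\big).$$
Then $\phi_{q\omega}$ is a 1-Lipschitz function of $X_{q\omega}(\Delta)$, and $|\phi_{q\omega}|\le|X_{q\omega}(\Delta)|\le C$.

Let $\bar\omega$ be $\omega$ with the two paired cards exchanged. Lemma A.1 gives $p_{q\omega}/p_{q\bar\omega}=\exp X_{q\omega}(A_\star)$. Thus $p_{q\omega}\phi_{q\omega}+p_{q\bar\omega}\phi_{q\bar\omega}$ is $p_{q\omega}+p_{q\bar\omega}$ times the divergence between two Bernoulli laws. Their logits are bounded and differ by $X_{q\omega}(\Delta)$. Consequently
$$\sum_\omega p_{q\omega}\phi_{q\omega}(\Delta)\ge c_2S_q(\Delta).\tag{5}$$

*Step 2: the fluctuation.* Write $\sum'$ for sums over the triples not discarded in Lemma A.2. Fix $\omega$, condition on $\mathcal G$, and set $\zeta_q=\mathbf 1\{q\text{ is arranged as }\omega\}-p_{q\omega}$. Define the nonnegative convex function
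$$\Phi(\zeta)=\sup_\Delta\Big\{-\sum\nolimits'\zeta_q\phi_{q\omega}(\Delta)-\tfrac{\lambda}{12}\|W\Delta\|_*\Big\},$$
where the supremum is over feasible $A_\star+\Delta$. Symmetrize with an independent copy $\zeta'$. Since $|\zeta_q-\zeta'_q|\le1$, (T2) gives
$$\mathbb E\Phi(\zeta)\le\mathbb E\big(\|\Sigma\|-\tfrac\lambda{12}\big)_+\sup_\Delta\|W\Delta\|_*,\qquad\Sigma=\sum\nolimits'\epsilon_q\sqrt{x_q}\,(E_{i_qj}-E_{i_qj'}).$$

Different triples occupy different cells, so $\Sigma$ is a difference of two matrices of the type in (T1). Their row variances are at most $2$ and their column variances at most $\Lambda\lesssim d/m_2$. Their entries are at most $2B/\sqrt{\log d}$. For large $C_0$, integrating (T1) gives $\mathbb E(\|\Sigma\|-\lambda/12)_+\le d^{-2}$. Also $\|W\Delta\|_*\le Cd^2$. Hence $\mathbb E\Phi(\zeta)\le C_2$.

By Markov's inequality, the convex set $\mathcal C=\{\Phi\le2C_2\}$ has probability at least $1/2$. Put $\eta_\omega=\operatorname{dist}(\zeta,\mathcal C)$. Then (T3) gives $\mathbb Ee^{\eta_\omega^2/4}\le2$. Comparing $\zeta$ with its nearest point in $\mathcal C$ shows that, for all feasible $A_\star+\Delta$,
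$$\sum\nolimits'\zeta_q\phi_{q\omega}(\Delta)\ge-\tfrac\lambda{12}\|W\Delta\|_*-2C_2-\eta_\omega\Big(\sum_qS_q(\Delta)\Big)^{1/2}.$$

Sum over the six values of $\omega$, add (5), and apply Young's inequality. A discarded triple changes each side by at most a constant. We obtain
$$\ell(A_\star+\Delta)-\ell(A_\star)\ge\frac{c_2}2\sum_qS_q(\Delta)-\frac\lambda2\|W\Delta\|_*-\Xi_0,\tag{6}$$
where $\Xi_0=C(1+K+\sum_\omega\eta_\omega^2)$. Hölder's inequality gives $\mathbb Ee^{c\Xi_0}\le e^{Cd}$.

*Step 3: averaging over the ghosts.* Fix $\Pi$ and $\Delta$. In row $i$, let $F$ be the set of columns that hold no card of a kept pair, and let $\mu$ be the mean of $\Delta_{ij}$ over $F$. The column $g$ of each ghost is uniform on $F$. For every column $j$,
$$\mathbb E_g(\Delta_{ij}-\Delta_{ig})^2=(\Delta_{ij}-\mu)^2+\frac1{|F|}\sum_{l\in F}(\Delta_{il}-\mu)^2.$$
Apply this to both columns of every kept pair. Use $\delta_q^2\ge w_i/m_2$ for the first term and (2) for the second. This gives
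$$\mathbb E_{\rm ghosts}\sum_{q:i_q=i}S_q(\Delta)\ge\frac{w_i}{6m_2}\sum_j(\Delta_{ij}-\mu)^2\ge\frac{w_i}{6m_2}\sum_j\Delta_{ij}^2,$$
because the row of $\Delta$ is centered.

The left side of (6) does not involve the ghosts. Average (6) over them, set $\Xi=\mathbb E(\Xi_0\mid\Pi)$, and apply Jensen's inequality. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.3

Let $\Delta=\widehat A-A_\star$. Write $W\Delta=M_1+M_2$, where $M_2$ is obtained by projecting $W\Delta$ away from the column and row spaces of $WA_\star$. Then $\operatorname{rank}M_1\le2r$ and $\|M_1\|_F\le\|W\Delta\|_F$. Also,
$$\|WA_\star\|_*-\|W\widehat A\|_*\le\|M_1\|_*-\|M_2\|_*.$$
The optimality of $\widehat A$ and Lemma A.3 give
$$c\,\mathcal L(\Delta)\le\tfrac32\lambda\|M_1\|_*+\Xi\le\tfrac32\lambda\sqrt{2rm_2\,\mathcal L(\Delta)}+\Xi.$$
Hence $\mathcal L(\Delta)\le C(rd+\Xi)$, and $\mathbb E_Qe^{c\mathcal L(\Delta)}\le e^{Crd}$. The constants do not depend on $(z,R)$, so this also holds unconditionally.

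For a blind mechanism, $Q$ is the true law. In general, the Donsker–Varadhan inequality gives
$$c\,\mathbb E\mathcal L(\Delta)\le\mathcal I+\log\mathbb E_Qe^{c\mathcal L(\Delta)}\le\mathcal I+Crd.\qquad∎$$

For Corollary 5.3, form the pairs from the pooled revealed list, with $(V,m_1m_2)$ in place of $(v_i,m_2)$. Set every $w_i=(V/m_1)\mathbf 1\{V\ge m_1\log d\}$, and replace the constraint $A\mathbf 1=0$ by $\sum_{ij}A_{ij}=0$.

Lemma A.1 holds with cells as positions. Thus $s$ specified cards lie in specified columns with probability at most $(e\Gamma/m_2)^s$, and in specified rows with probability at most $(e\Gamma/m_1)^s$. The total card weight is still at most $6m_1$. Apply Lemma A.2 to columns and to rows. The remaining column weights are $O(d/m_2)$, and the remaining row weights are $O(1)$.

Steps 1 and 2 of Lemma A.3 now apply as before. Step 3, applied to the single deck, gives the lower bound $V\|\Delta\|_F^2/(6m_1m_2)=\mathcal L(\Delta)/6$ when $W\neq0$. The rest of the proof is identical. ∎

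## B Proof of Theorem 5.2

On the event $\min_iv_i\ge v$, the mean squared error of $\widehat A$ is at most $\mathcal L/(m_1v)$. It is always at most $4a^2$, and $1/d\lesssim rd/(m_1v)$. The upper bound follows from Theorem 5.1.

For the lower bound, take $\nu_i$ uniform on $\{-B,B\}$ and $t_{ij}=1$. Put $p=4v/(B^2m_2)$, which is at most $1/4$ if $c_1$ is small. First reveal each cell independently with probability $p$, and let the entries of the matrix be bounded by a small $\gamma$.

If $C_1$ is large, Chernoff's inequality shows that, with probability at least $1-1/d$, every row reveals at least $pm_2/8$ values of each sign. Then $v_i\ge v$ for all $i$. These models therefore lie in $\mathcal P(v,0)$.

*The term $rd$.* We use the packing of [10]. Form $m_1\times\lfloor m_2/2\rfloor$ matrices $M$ by repeating, along the shorter side, a strip of width $r$ with entries $\pm\gamma$. Take $A=[M,-M]$, padding with zeros where needed. These matrices are row-centered and have rank at most $r$.

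The Varshamov–Gilbert bound gives $e^{crd}$ of them at mutual squared distance at least $c\gamma^2m_1m_2$. The divergence between any two observed laws is at most $Cpm_1m_2\gamma^2$. Fano's inequality with $\gamma^2=c\min\{1,rd/(m_1v)\}$ gives a lower bound of this order.

*The term $I$.* Let $A=\gamma\mathbf 1u^\top$, where $u$ is a balanced sign vector with one zero if $m_2$ is odd. Reveal each cell independently with probability $p/f_{ij}(Y_{ij})$. The observed law is exactly that of the zero matrix under uniform sampling.

Apply (1), with $K$ revealing each card independently with probability $p$. Bounding the divergence by the $\chi^2$-divergence gives
$$\mathcal I\le\sum_{ij}\frac{\mathbb E\{p/f_{ij}(Y_{ij})-p\}^2}{p(1-p)}\le Cm_1v\gamma^2.$$
For $\gamma^2=c\min\{1,I/(m_1v)\}$, both models lie in $\mathcal P(v,I)$. They cannot be distinguished, so every estimator has mean squared error $\gtrsim\gamma^2$ under one of them. ∎

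## C Proofs of Theorems 5.5 and 5.6

Write $x\lessapprox y$ if $x\le(\log m)^Cy$. "With high probability" means with probability $1-O(m^{-3})$. The marks are i.i.d., so we may regard them as attached either to cells or to cards.

Let $\|\cdot\|_o$ be the Euclidean norm over the revealed non-pilot cells. Let $H$ be the restriction of $\nabla^2\ell_b(A_\star)$ to $\widehat{\mathcal T}$.

### C.1 Lemmas about the pilot and the Hessian

**Lemma C.1.** *The following hold with high probability.*

*(a) Every block has at most $\log m$ cells. In every row, at least half of the blocks contain two values that differ by at least $c$.*

*(b) The matrix $A^\circ=A_\star-(I-\widehat P_U)A_\star(I-\widehat P_V)$ lies in $\widehat{\mathcal T}$, has bounded entries, and satisfies $\|A^\circ-A_\star\|_F\lessapprox m/k$. The projections $\widehat P_U,\widehat P_V$ are within $o(1)$ of the true ones in Frobenius norm.*

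*(c) If a set $\Omega$ has at most $s$ cells in each row and column, then $\sum_\Omega\Delta_{ij}^2\le C(s/m)\|\Delta\|_F^2$ for all $\Delta\in\widehat{\mathcal T}$. In particular, $\|PE_{ij}\|_F^2\le C/m$, and $\|\Delta\|_o^2\le C(k/m)\|\Delta\|_F^2$ on $\widehat{\mathcal T}$.*

*Proof.* By (R2), the $O(k)$ bounded gaps of a row, before any pair is dropped, have squares summing to at least $ck$. Hence its top $c'k$ and bottom $c'k$ revealed values are separated by a constant. Part (a) follows from the binomial tail bound and the bounded differences inequality.

The pilot receives $\gtrsim k/\log m$ values from each of the two groups, and its mechanism is blind. By the exponential bound in Theorem 5.1, the pilot has Frobenius error $\varepsilon\lessapprox m/\sqrt k$. Its rank-$r$ truncation has error at most $2\varepsilon$. Therefore $(I-\widehat P_U)A_\star$ and $A_\star(I-\widehat P_V)$ have Frobenius norm at most $2\varepsilon$.

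With (R1), this proves the claim about the projections. Writing $A_\star=A_\star A_\star^+A_\star$, with $A_\star^+$ the pseudoinverse, gives $\|A^\circ-A_\star\|_F\le C\varepsilon^2/m$.

The pilot has bounded entries and $r$-th singular value $\gtrsim m$. So the rows of its leading singular vector matrices $\widehat U,\widehat V$ have squared norm at most $C/m$. This bounds the entries of $A^\circ$. Since $\widehat P_V\mathbf 1=0$, we also have $A^\circ\in\widehat{\mathcal T}$.

Each $\Delta\in\widehat{\mathcal T}$ has an orthogonal decomposition $\Delta=\widehat UL^\top+M\widehat V^\top$. Thus $\Delta_{ij}^2\le(C/m)(|L_j|^2+|M_i|^2)$, which gives the first claim of (c). By Lemma A.1 and Chernoff's inequality, every column has $O(k)$ revealed cells. This gives the last claim. ∎

**Lemma C.2.** *With high probability, $\nabla^2\ell_b(A)[\Delta,\Delta]\gtrapprox(k/m)\|\Delta\|_F^2$ for all $\|A\|_\infty\le a'$ and $\Delta\in\widehat{\mathcal T}$.*

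*Proof.* Condition on $z$, $R$, the marks of the cards, and the positions of the revealed pilot cards. In each row, choose $N=\lceil k/\log m\rceil$ blocks. In each chosen block, choose a pair of cards with gap at least $c$.

The Hessian of a block is the variance of $\sum_e\Delta_eY_{\sigma(e)}$ under its permutation law at $A$. Suppose that the chosen pair actually occupies columns $j,j'$. Under that law, it occupies these two columns with probability at least $c/\log^2m$. Given this event and the positions of the other cards, both orientations have probability at least $c$. So the block contributes $\gtrapprox(\Delta_{ij}-\Delta_{ij'})^2$. It remains to bound the sum of these rank-one forms from below.

Expose the positions of the chosen pairs one at a time. By Lemma A.1, each is within a factor $\Gamma^2$ of uniform on ordered pairs of columns not yet used. Let $\Omega$ consist of the revealed pilot cells and all cells of the chosen pairs. It has $O(N)=o(m)$ cells per row, and with high probability also per column.

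Since the rows of $\Delta$ are centered, the conditional mean of a form in row $i$ lies between
$$\frac cm\Big(\sum_j\Delta_{ij}^2-2\sum_{j:(i,j)\in\Omega}\Delta_{ij}^2\Big)\qquad\text{and}\qquad\frac Cm\sum_j\Delta_{ij}^2.$$
By Lemma C.1(c), the sum of the conditional means has all its eigenvalues of order $N/m$ on $\widehat{\mathcal T}$. Each form has norm at most $C/m$ there, so the predictable variation is at most $CN/m^2$.

The matrix Freedman inequality [17] states that a symmetric $p\times p$ martingale with increments of norm at most $L$ and predictable variation at most $\sigma^2$ exceeds $t$ in norm with probability at most $2p\exp\{-t^2/(2\sigma^2+2Lt/3)\}$. It bounds our deviation by $C\sqrt{N\log m}/m=o(N/m)$. ∎

### C.2 Linearization and proof of Theorem 5.5

Let $\mathcal H$ contain the conditioning in the proof of Lemma C.2, together with the column set of every block. Given $\mathcal H$, the blocks are arranged independently, and $\ell_b$ is their exact negative log-likelihood. Thus $-P\nabla\ell_b(A_\star)$ has conditional mean zero and covariance $H$.

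Work on the $\mathcal H$-measurable event on which Lemma C.1 holds and $\|H^{-1}\|\lessapprox m/k$. Put
$$Z=-H^{-1}P\nabla\ell_b(A_\star),\qquad\tau_{ij}^2=\langle PE_{ij},H^{-1}PE_{ij}\rangle.$$
Given $\mathcal H$, the entry $Z_{ij}$ is a sum of independent centered block terms. Each term is $\lessapprox1/k$ in absolute value, and the total variance is $\tau_{ij}^2\lessapprox1/k$. Bernstein's inequality gives $\|Z\|_\infty\lessapprox k^{-1/2}$ with high probability. So $A^\circ+Z$ is feasible when $a'$ is large.The second and third derivatives of a block's loss are cumulants of at most $\log m$ bounded variables. Expand the gradient from $A_\star$ to $A_\star+Z$, where the projected linear terms cancel, and then move to $A^\circ+Z$. For $\Delta\in\widehat{\mathcal T}$, this gives
$$|\langle\nabla\ell_b(A^\circ+Z),\Delta\rangle|\lessapprox\big(\|A^\circ-A_\star\|_o+\|Z\|_\infty\|Z\|_o\big)\|\Delta\|_o.$$

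There are $O(mk)$ revealed cells, so $\|Z\|_\infty^2\|Z\|_o^2\lessapprox m/k$. Under the conditioning of Lemma C.2, each remaining cell is revealed with probability at most $Ck/m$. Hence the conditional mean of $\|A^\circ-A_\star\|_o^2$ is also $\lessapprox m/k$.

Lemma C.1(c) and the strong convexity in Lemma C.2 now bound $\widetilde A-A^\circ-Z$. Together with Lemma C.1(b), they give, for an event $\mathcal E$ of high probability,
$$\mathbb E\big[\|\widetilde A-A_\star-Z\|_F^2\mathbf 1_{\mathcal E}\big]\lessapprox m^2/k^2.\tag{7}$$

Under the row-norm condition of Theorem 5.5, the true left singular projection has diagonal entries $\gtrsim1/m$. By Lemma C.1(b), so does $\widehat P_U$ in all but $o(m)$ rows. In these rows,
$$\|PE_{ij}\|_F^2\ge(1-1/m)(\widehat P_U)_{ii}\gtrsim1/m.$$
Since $\|H\|\lessapprox k/m$, it follows that $\tau_{ij}^2\gtrapprox1/k$. Lyapunov's theorem gives $Z_{ij}/\tau_{ij}\Rightarrow\mathcal N(0,1)$. By (7), the remainder at a uniform cell is $o_P(\tau_{ij})$.

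It remains to replace $\tau_{ij}$ by $\widehat\tau_{ij}$. The bounds above give $\|\widetilde A-A_\star\|_o\lessapprox\sqrt m$ with probability tending to one. The third-derivative bound and Lemma C.1(c) then yield
$$\|\widehat H-H\|_*\lessapprox m^{-1}\sqrt{mk}\,\|\widetilde A-A_\star\|_o\lessapprox\sqrt k.$$
Both inverses have norm $\lessapprox m/k$, so
$$\sum_{ij}|\widehat\tau_{ij}^{\,2}-\tau_{ij}^2|\le\|\widehat H^{-1}-H^{-1}\|_*\lessapprox m^2k^{-3/2}.$$
Thus $\widehat\tau_{ij}/\tau_{ij}\to1$ in probability at a uniform cell. ∎

### C.3 Proof of Theorem 5.6

Within a row, the laws of the revealed values have bounded density ratios, so their variance functionals are comparable. Hence $\mathcal J(\Delta)\asymp(k/m)\|\Delta\|_F^2$ on row-centered matrices, and $\operatorname{tr}\mathcal J_{\mathcal T}^{-1}\asymp m^2/k$.

Let $g_i[\Delta]$ be the minimizer in (4), normalized to have mean zero under the average revealed law of the row. It is linear in $\Delta$. Comparison with $g=0$ bounds its variance by $Cm^{-1}\sum_j\Delta_{ij}^2$. The normal equations express $g_i[\Delta](y)$ as a weighted average over $j$ of $\Delta_{ij}y-c_j$, where $c_j$ is the mean of $\Delta_{ij}Y_{ij}-g_i[\Delta](Y_{ij})$ given that the cell is revealed. It follows that $\|g_i[\Delta]\|_\infty\le C\|\Delta\|_\infty$.

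**Lemma C.3.** *Suppose that the cells of one row enter a block independently, with probabilities $\alpha_j$ and values drawn from their revealed laws. Put $\beta=\sum_j\alpha_j$ and $J=\min_g\sum_j\alpha_j\operatorname{Var}_j\{\Delta_jY_j-g(Y_j)\}$. Then the expected Hessian of the block at $A_\star$, in the direction $\Delta$, is at least $J/(1+C/\beta)$.*

*Proof.* Let $\mu$ be the $\alpha$-weighted mixture of the revealed laws, and let $q_j\in[c,C]$ be their densities with respect to $\mu$. Let $F_j(y)=\Delta_jy-g(y)-c_j$ be the optimal centered residual, and put $D_j=q_jF_j$. The normal equations are
$$\int D_j\,d\mu=0,\qquad\sum_j\alpha_jD_j=0.$$
With $\chi_j$ indicating membership in the block, define
$$U=\frac1\beta\sum_{j<l}\chi_j\chi_l\,\frac{D_j(Y_j)+D_l(Y_l)-D_j(Y_l)-D_l(Y_j)}{q_j(Y_j)q_l(Y_l)}.$$

Let $\mathcal S$ record the block's columns and its multiset of values. Each fraction, multiplied by the joint density, changes sign when $Y_j$ and $Y_l$ are exchanged. Hence $\mathbb E(U\mid\mathcal S)=0$.

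Integrating out cell $l$ in a summand leaves $\chi_j\alpha_l(D_j-D_l)(Y_j)/q_j(Y_j)$. By the normal equations, the first Hoeffding projection of $U$ is therefore exactly $F=\sum_j\chi_jF_j(Y_j)$, and $\mathbb EF^2=J$. The degenerate second-order terms are orthogonal, and their variances sum to at most $CJ/\beta$.

Now $F$ differs from $\sum_j\chi_j\Delta_jY_j$ by an $\mathcal S$-measurable quantity. So the expected Hessian equals $\mathbb E\operatorname{Var}(F\mid\mathcal S)$. By the Cauchy–Schwarz inequality, this is at least $(\mathbb EFU)^2/\mathbb EU^2\ge J/(1+C/\beta)$. ∎

*Upper bound.* Condition on the set of all pilot cells and on their data. Let $\bar H$ be the conditional mean of $H$. With high probability, there are $O(m/\log m)$ pilot cells in each row and column.

Omitting these cells from (4) changes $\mathcal J(\Delta)$ by $o(k/m)\|\Delta\|_F^2$ on $\widehat{\mathcal T}$. To see this, insert the minimizer of the reduced sum into the full sum. It obeys the same variance bound as $g_i[\Delta]$, and Lemma C.1(c) controls the omitted entries of $\Delta$.

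Apply Lemma C.3 to every block, with $\beta\asymp b\to\infty$. It gives $\bar H\succeq(1-o(1))\mathcal J_{\widehat{\mathcal T}}$. The projections onto $\widehat{\mathcal T}$ and $\mathcal T$ differ by $o(1)$ in operator norm, and $\mathcal J$ is well conditioned. Therefore
$$\operatorname{tr}\bar H^{-1}\le(1+o(1))\operatorname{tr}\mathcal J_{\mathcal T}^{-1}.$$

Resampling one non-pilot cell changes $H$ with probability $O(k/m)$. If the affected blocks have size at most $s$, the change has Hilbert–Schmidt norm at most $Cs^2/m$. The Efron–Stein inequality gives $\mathbb E\|H-\bar H\|_{HS}^2\lessapprox k/m$. On the event used in Section C.2,
$$|\operatorname{tr}H^{-1}-\operatorname{tr}\bar H^{-1}|\lessapprox(m/k)^2\sqrt m\,\|H-\bar H\|_{HS},$$
and the right side has mean $\lessapprox m^2k^{-3/2}$, which is $o(m^2/k)$.

Finally, $\mathbb E(\|Z\|_F^2\mid\mathcal H)=\operatorname{tr}H^{-1}$. The exceptional events contribute $O(1/m)$ to the risk. Combining these facts with (7) proves the upper bound.

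*Lower bound.* Write $A_\star=LM^\top$, where $M^\top\mathbf 1=0$ and both factors have bounded rows and singular values of order $\sqrt m$. For $x=(X,X')$, set
$$A(x)=(L+X)\big(M+(I-\mathbf 1\mathbf 1^\top/m)X'\big)^\top.$$
Give the coordinates of $x$ independent prior densities $h^{-1}\cos^2(\pi u/2h)$ on $[-h,h]$, with $h=k^{-1/4}$. Then $\|A(x)-A_\star\|_\infty\le Ch$.

Tilt $\nu_i$ by $\exp\{-g_i[A(x)-A_\star]\}$. Then rescale each $t_{ij}$ by $1+O(h)$ so that $\pi_{ij}$ is unchanged. In this submodel the pattern of revealed cells carries no information about $x$. The Fisher information in a direction $\dot x$ is at most $(1+O(h))\mathcal J(\partial_{\dot x}A(x))$.

Let $\Delta_s$ be an orthonormal eigenbasis of $\mathcal J_{\mathcal T}$, with eigenvalues $\lambda_s\asymp k/m$. Choose $\dot x$ with $\partial_{\dot x}A(0)=\Delta_s$ and $|\dot x|^2\le C/m$. The derivative $\partial_{\dot x}A(x)$ has prior mean $\Delta_s$, and it differs from $\Delta_s$ by $O(h)$ in Frobenius norm. The prior's Fisher information in this direction is $O(h^{-2}/m)=o(\lambda_s)$.

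The van Trees inequality [8] bounds the Bayes risk of a scalar target from below by its squared mean derivative divided by the sum of the mean data information and the prior information. For every estimator $\check A$, it gives
$$\mathbb E\langle\check A-A(x),\Delta_s\rangle^2\ge\frac{1-o(1)}{\lambda_s},$$
uniformly in $s$. Summing over $s$ completes the proof. ∎
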